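# Testing for the Markov Property in Time Series with Arbitrary Dynamics, and Its Sharp Limit in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric tests of the Markov property owe their validity to assumptions on how the next observation depends on the current one. In this article, we determine what can be done without such assumptions. We suppose only that each observation contains a fresh Gaussian innovation, as in a conditional Gaussian mixture model. We construct a test that controls the type-I error at every sample size for every time-homogeneous Markov chain of this kind, with no smoothness, mixing or stationarity. In fixed dimension, it is consistent against all stationary ergodic alternatives in the model, and it attains the parametric rate up to logarithms against light-tailed, exponentially mixing ones. Our main result locates the boundary of testability in high dimension. For a series of length $T$, dimension $d\gg\log T$ and total signal-to-noise ratio $R^2\to\infty$, the test succeeds if $de^{R^2/2}\le T^{1-\eta}$. If $de^{R^2/2}\ge T^{1+\eta}$, every valid test is asymptotically powerless against an elementary second-order autoregression. We also show that Markov orders above one cannot be tested in this generality, even for a scalar series.

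## 1 Introduction

Much of time series modeling, from asset pricing to reinforcement learning, begins by declaring that the current observation summarizes the past. A test of this declaration is most useful when its validity does not rest on a model for the dynamics, and when it can handle many series at once.

The available nonparametric tests estimate the transition law, or conditional moments of it. Aït-Sahalia et al. (2010) checked the Chapman–Kolmogorov equation by local smoothing, and Chen and Hong (2012) used conditional characteristic functions. Shi et al. (2020) combined a forward and a backward regression into a doubly robust statistic. Zhou et al. (2023), our starting point, aimed at high-dimensional series and fitted both regressions by mixture density networks. Their size guarantee needs exponential mixing and convergence of both networks faster than $T^{-1/4}$. In their infinite Gaussian mixture example, this is obtained from more than $2.69d$ derivatives of the dynamics. Their test is also not consistent against all alternatives. Recently, Xie et al. (2026) gave a self-normalized test, which needs polynomial rates for both generators, with product $o(T^{-1/2})$. Such conditions may look unavoidable, since conditional independence is untestable in general (Shah and Peters, 2020), and its minimax theory assumes smoothness in the conditioning variable (Neykov et al., 2021). None of these works tells us whether a Markov test really has to learn the dynamics, or how large the dimension can be.

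In this article, we answer both questions for conditional Gaussian mixture models, allowing the mixture to depend on the past in an arbitrary measurable way.

First, the dynamics need not be learned. A fresh innovation forces the backward regression to be close to a single softmax layer, however irregular the forward regression is. This holds along every sample path, and yields a test that is valid in finite samples without mixing or stationarity (Theorem 1). Its power is established in Theorem 2.

Second, we find the limit of all tests (Theorem 3). A Markov chain can imitate memory by sending a coded message to its own future through the noise. Let $\mathsf C$ be the Shannon capacity of this channel. When $d\gg\log T$, the sample size needed to rule out such a code is $de^{\mathsf C}$, up to subpolynomial factors.

Third, the phenomenon is special to order one (Theorem 4). A chain of order two can encrypt the message, with its previous state as the key. Some assumption on the dynamics is therefore needed from the second step of a sequential order test onward.

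Several ingredients have precedents. That one accurate regression can suffice for a conditional independence test is familiar from the model-X framework (Candès et al., 2018). Pathwise losses for Markov chains appear in Sart (2014). Our approximation lemma uses moment matching (Ghosal and van der Vaart, 2001) and soft covering (Wyner, 1975; Han and Verdú, 1993). Hiding one variable inside another is the idea of Shah and Peters (2020), but they use remote digits, which noise erases. Undetectable codes that survive noise were studied in a computational setting by Christ and Gunn (2024). Banks et al. (2018) bounded the detection threshold for a Gaussian mixture with a fixed number of random centers. Our lower bound has to handle polynomially many centers, together with the information leaked by decoding.

Section 2 states the hypotheses and the statistic, Section 3 gives the procedure, and Section 4 presents the theory. The proofs are in the Appendix.

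## 2 Hypotheses and Test Statistic

### 2.1 Hypotheses

We observe $X_{1-Q},\ldots,X_{T+1}\in\mathbb R^d$, where $Q$ is the largest lag examined.

**Assumption 1.** For a known $\sigma>0$, we have $X_t=Z_t+\sigma\xi_t$, where $\xi_t\sim N(0,I_d)$ is independent of the $\sigma$-field $\mathcal F_{t-1}$ generated by $\{X_s,Z_{s+1}:s<t\}$.

The drift $Z_t$ is unobserved, may be random given the past, and is otherwise unrestricted. Only a lower bound on the noise level is needed, because excess noise can be absorbed into $Z_t$. We rescale so that $\sigma=1$, and write $\phi$ for the standard normal density.

**Example 1.** Let $X_t$ be conditionally Gaussian, with mean and covariance given by any measurable functions of the past, and covariance at least $\sigma^2I_d$. This covers Gaussian vector autoregressions, with or without unit roots, and Gaussian threshold and ARCH models.

**Example 2.** Let the transition law be $\int N(z,\sigma^2I_d)\,\nu(dz\mid x)$ for an arbitrary kernel $\nu$. This is the infinite conditional Gaussian mixture of Zhou et al. (2023, Example 2), with all conditions on the mixing kernel removed.

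The null hypothesis is
$$
H_0:\quad \mathbb P(X_{t+1}\in\cdot\mid X_t,X_{t-1},\ldots)=P(X_t,\cdot)\ \text{ for all } t,\ \text{ for some kernel } P .
$$
The initial law is arbitrary. For a stationary series, $H_0$ is the usual Markov property.

A *feature pair* consists of $f_t=f(X_{t-Q},\ldots,X_{t-1})$ and $g_t=g(X_t,X_{t+1})$, both with values in $[-1,1]$. For a stationary series, put
$$
\psi^*(y)=\mathbb E(f_t\mid X_t=y),\qquad
\Delta=\mathbb E[\{f_t-\psi^*(X_t)\}g_t]=\mathbb E\,\mathrm{Cov}(f_t,g_t\mid X_t).
$$
Moments of this type underlie the test of Chen and Hong (2012) and the lag-two statistic of Zhou et al. (2023).

The *trigonometric dictionary* is the countable set of pairs, over all finite lags, in which $f$ and $g$ are sines or cosines of linear forms with rational coefficients. If $\Delta=0$ throughout this dictionary, Fourier uniqueness gives $\mathbb E(f_t\mid X_t,X_{t+1})=\mathbb E(f_t\mid X_t)$ for all bounded $f$. Thus a stationary series is Markov if and only if all these moments vanish.

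### 2.2 Backward test statistic

For a function $\psi$, define
$$
S(\psi)=\frac1T\sum_{t=1}^T\{f_t-\psi(X_t)\}\,g_t .
$$
We do not subtract the forward regression $\mathbb E(g_t\mid X_t)$, which Assumption 1 leaves too irregular to learn. The backward regression is different. By Bayes' formula,
$$
\psi^*(y)=\frac{\mathbb E\{f_t\,\phi(y-Z_t)\}}{\mathbb E\{\phi(y-Z_t)\}}, \tag{1}
$$
so $y$ enters only through the Gaussian density. Without stationarity, the same formula remains useful when expectations are replaced by averages along the path.

## 3 Testing Procedure

### 3.1 Softmax networks

Fix a radius $R\ge1$ and an accuracy $\delta\in(0,1)$. Let
$$
\mathsf C=\mathsf C(d,R)=\frac d2\log\Big(1+\frac{R^2}{d}\Big)\le \frac{R^2}{2}
$$
be the capacity of the $d$-dimensional Gaussian channel with total power $R^2$. With $k=\lceil e^2R^2+2\log(2/\delta)\rceil$, set
$$
G=2\min\left\{\binom{k+d}{d},\ \Big\lceil 4\delta^{-2}\exp\Big(\mathsf C+2\sqrt{\mathsf C\log(4/\delta)}\Big)\Big\rceil\right\}.
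$$
Guided by (1), let $\Psi$ consist of the functions
$$
\psi(y)=\frac{\sum_{i=1}^G a_i\,\phi(y-z_i)}{\sum_{i=1}^G|a_i|\,\phi(y-z_i)} .
$$
Here each $z_i$ lies in a minimal $\delta$-net of the ball $\{\|z\|\le R\}$, and $(a_1,\ldots,a_G)$ lies in a minimal $\delta$-net of the unit sphere of $\ell^1$. Each $\psi$ is a softmax layer with $G$ units and rounded parameters. It satisfies $|\psi|\le1$, and
$$
\log|\Psi|\le G(d+1)\log(1+2R/\delta). \tag{2}
$$

**Lemma 1.** *For every random pair $(F,Z)$ in $[-1,1]\times\mathbb R^d$, there is $\psi\in\Psi$ with*
$$
\int\big|\mathbb E[\{F-\psi(y)\}\phi(y-Z)]\big|\,dy\le 6\delta+2\,\mathbb P(\|Z\|>R).
$$

### 3.2 Testing the Markov property

**Algorithm 1.** The inputs are $J$ feature pairs $(f_{j,t},g_{j,t})$, the parameters $R$ and $\delta$, and a level $\alpha\in(0,1)$.

1. For each $j$, let $\widehat\psi_j$ minimize $\sum_{t=1}^T\{f_{j,t}-\psi(X_t)\}^2$ over $\Psi$.
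2. Compute $\widehat S=\max_{j\le J}|S_j(\widehat\psi_j)|$.
3. Let $H=\log(6J|\Psi|^2/\alpha)$ and $\widehat\omega=T^{-1}\sum_{t=1}^T\mathbb 1\{\|X_t\|>R\}$.
4. Reject $H_0$ if $\widehat S>\widehat c_\alpha=20\,(\delta+\widehat\omega+H/T)^{1/2}$.

When it is known that $\|Z_t\|\le R$ for all $t$, we may set $\widehat\omega=0$. We call this the *bounded version*.

The procedure needs no sample splitting. Its critical value is conservative, and Step 1 is a nonconvex problem. Our aim is to determine what is statistically possible, and we do not study computation or numerical performance.

## 4 Theory

### 4.1 Size and power

**Theorem 1.** *Under Assumption 1 and $H_0$, we have $\mathbb P(\widehat S>\widehat c_\alpha)\le\alpha$ for all $T$ and $d$ and all inputs. The same holds for the bounded version if $\|Z_t\|\le R$ for all $t$.*

Mixing is needed only to quantify the power.

**Assumption 2.** The series $X_t$ is stationary, with mixing coefficients $\beta(t)\le c_1e^{-c_2t}$ for fixed $c_1,c_2>0$.

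In the asymptotic statements, $\alpha$ is fixed. The law, the dimension and the other inputs may vary with $T$ unless stated otherwise.

**Theorem 2.** *Let Assumption 1 hold.*

*(i) Under Assumption 2, the rejection probability tends to one whenever*
$$
\max_{j\le J}\Delta_j^2\ \gg\ \delta+\omega+\frac{(Q+\log T)(H+\log T)}{T},
$$
*where $\omega=\mathbb P(\|X_t\|>R)$. If $\|Z_t\|\le R$, this holds for the bounded version with $\omega=0$.*

*(ii) Fix $d$, and take $R=\log T$, $\delta=1/T$, and the first $J$ pairs of the trigonometric dictionary, where $J\to\infty$ and $J\le T$. Then the rejection probability tends to one for every fixed stationary ergodic series that is not Markov.*

**Examples 1 and 2 revisited.** Fix $d$, and take $R=\log T$, $\delta=1/T$, $Q=O(\log T)$ and $J$ polynomial in $T$. Then $H=O(\log^{2d+1}T)$. Under Assumption 2 and sub-Gaussian tails, the test detects
$$
\max_j|\Delta_j|\gg T^{-1/2}\log^{d+1}T .
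$$
The dimension affects only the logarithm, although the drift need not even be continuous.

### 4.2 The limit of testability in high dimension

Let $\mathcal N(d,R)$ be the set of laws satisfying Assumption 1, $H_0$ and $\|Z_t\|\le R$. A test is a function $\Phi$ of the data with values in $[0,1]$. The following is our main result.

**Theorem 3.** *Fix $\eta\in(0,1)$. Let $Q=O(\log T)$, and let $J$ be at most polynomial in $T$.*

*(i) Suppose $de^{\mathsf C}\le T^{1-\eta}$. Put $\theta=\eta^2/25$ and $\delta=T^{-\theta}$. The bounded version of Algorithm 1 has level $\alpha$ on $\mathcal N(d,R)$. Its power tends to one uniformly over alternatives that satisfy Assumptions 1 and 2, $\|Z_t\|\le R$, and $\max_j|\Delta_j|\ge T^{-\theta/3}$.*

*(ii) Suppose $d/\log T\to\infty$, $R\to\infty$ and $de^{\mathsf C}\ge T^{1+\eta}$. There is a stationary law $\mathbb Q$ that satisfies Assumption 1, $\|Z_t\|\le R$ and $\beta(t)\le(3/4)^{\lfloor t/2\rfloor}$, and has $\Delta>1/6$ for $f_t=\mathrm{sgn}(X_{t-1,1})$ and $g_t=\mathrm{sgn}(X_{t+1,1})$, such that*
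$$
\mathbb E_{\mathbb Q}\Phi\le\sup_{\mathbb P\in\mathcal N(d,R)}\mathbb E_{\mathbb P}\Phi+o(1)
$$
*uniformly over all tests. The supremum may be restricted to stationary chains with the same mixing bound.*

*(iii) The conclusion of (ii) also holds if $d\to\infty$ at any rate and $e^{\mathsf C}\ge T^{2+\eta}$.*

We make three remarks.

First, when $d\gg\log T$, we have $\mathsf C\sim R^2/2$ as long as either is $O(\log T)$. If also $d=T^{a+o(1)}$ with $0\le a<1$, parts (i) and (ii) place the boundary at
$$
R^2=2\log(T/d),
$$
and the constant 2 is exact. Below it, polynomially small departures are detected. Above it, a departure of constant size is invisible. With $R$ bounded, the dimension may be as large as $T^{1-\eta}$, without any sparsity.

Second, the alternative in (ii) is elementary. Its first coordinate is a threshold autoregression with conditional mean $\mathrm{sgn}(X_{t-2,1})/4$. The remaining coordinates form an independent sequence of i.i.d. vectors. Above the boundary, the data cannot exclude that these irrelevant coordinates carry the memory. Any test with power in this situation owes it to further assumptions on the dynamics.

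Third, when $d\to\infty$ and $d=O(\log T)$, parts (i) and (iii) determine the critical capacity only within a factor of two. This is enough to show that, with a fixed signal-to-noise ratio per coordinate, the largest testable dimension has order $\log T$.

### 4.3 Determining the Markov order

Order $K$ is commonly tested by stacking $K$ consecutive observations. The stacked series violates Assumption 1, since most of its coordinates are copied without noise. No other method can get around this.

**Theorem 4.** *Fix $K\ge2$, $d\ge1$ and $R>0$. There is a law $\mathbb Q$ that satisfies Assumptions 1 and 2 and $\|Z_t\|\le R$, is not Markov of order $K$, and has the following property. For every sample size and every test, $\mathbb E_{\mathbb Q}\Phi$ is at most the supremum of $\mathbb E_{\mathbb P}\Phi$ over the Markov chains of order $K$ that satisfy the same conditions. The constants in Assumption 2 depend only on $K$.*

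## Appendix: Proofs

### A.1 Proof of Lemma 1

We first show that each mixture $\nu*\phi$, with $\nu$ a probability measure on the ball of radius $R$, is within $\delta$ in $L^1$ of such a mixture with at most $G/2$ atoms. There is one argument for each term in the definition of $G$.

By Carathéodory's theorem, some $\nu'$ on the ball with at most $\binom{k+d}{d}$ atoms has the same moments as $\nu$ up to order $k$. The Cauchy–Schwarz inequality with weight $\phi$ gives
$$
\|(\nu-\nu')*\phi\|_1^2\le\iint e^{z^\top z'}(\nu-\nu')(dz)(\nu-\nu')(dz')\le4\sum_{i>k}\frac{R^{2i}}{i!}\le4e^{-k}\le\delta^2 .
$$

Alternatively, let $s=R^2/d$, let $\phi_s$ be the density of $N(0,(1+s)I_d)$, and put $\iota(z,y)=\log\{\phi(y-z)/\phi_s(y)\}$. Then
$$
\iota(z,z+\xi)-\mathsf C=\frac{\|z\|^2-R^2+2z^\top\xi-s(\|\xi\|^2-d)}{2(1+s)} .
$$
For standard normal $N$ and $a\ge0$, we have $\mathbb Ee^{bN-a(N^2-1)}\le e^{a^2+b^2/2}$. Hence, for $\|z\|\le R$ and $\lambda\ge0$,
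$$
\log\mathbb Ee^{\lambda(\iota-\mathsf C)}\le\frac{\lambda^2d\,(s+s^2/2)}{2(1+s)^2}\le\lambda^2\mathsf C .
$$
Thus $\iota$ exceeds $x=\mathsf C+2\sqrt{\mathsf C\log(4/\delta)}$ with probability at most $\delta/4$.

Draw $m=\lceil4\delta^{-2}e^x\rceil$ atoms independently from $\nu$, and split each $\phi(y-z)$ according to whether $\iota(z,y)>x$. The part with $\iota>x$ contributes at most $\delta/2$ to the expected $L^1$ error. By a variance bound and Cauchy–Schwarz, the other part contributes at most
$$
\int\{e^x\phi_s(y)(\nu*\phi)(y)/m\}^{1/2}dy\le(e^x/m)^{1/2}\le\delta/2 .
$$
This proves the approximation claim.

The event $\|Z\|>R$ contributes at most twice its probability to the integral in the lemma. By conditioning, we may therefore assume $\|Z\|\le R$. Put $\pi_\pm(y)=\mathbb E\{(1\pm F)\phi(y-Z)\}/2$. Approximate each of these by $G/2$ atoms, then round the atoms and the signed weights to the nets. This gives $\widetilde\pi_\pm$ such that $\sum_\pm\|\pi_\pm-\widetilde\pi_\pm\|_1\le3\delta$ and $\psi=(\widetilde\pi_+-\widetilde\pi_-)/(\widetilde\pi_++\widetilde\pi_-)\in\Psi$. The function inside the absolute value in the lemma equals
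$$
(1-\psi)(\pi_+-\widetilde\pi_+)-(1+\psi)(\pi_--\widetilde\pi_-),
$$
whose $L^1$ norm is at most $6\delta$. ∎

### A.2 Proof of Theorem 1

We drop the index $j$, and write $\|\cdot\|_T$ for the empirical $L^2$ norm at $X_1,\ldots,X_T$.

**Step 1: least squares.** For $\psi_0,\psi\in\Psi$, let $\zeta_t=\{f_t-\psi_0(X_t)\}(\psi-\psi_0)(X_t)$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, the process
$$
\exp\sum_{s\le t}\big\{\zeta_s/16-\zeta_s^2/256-\mathbb E(\zeta_s\mid\mathcal F_{s-1})/16\big\}
$$
is a supermartingale. Also $\zeta_t^2\le4(\psi-\psi_0)^2(X_t)$. So, with probability at least $1-e^{-H}$,
$$
\frac1T\sum_t\zeta_t\le\frac1T\sum_t\mathbb E(\zeta_t\mid\mathcal F_{t-1})+\frac14\|\psi-\psi_0\|_T^2+\frac{16H}{T}. \tag{3}
$$
At $\psi=\widehat\psi$, minimality gives $\|\widehat\psi-\psi_0\|_T^2\le2T^{-1}\sum_t\zeta_t$. Therefore, if (3) holds for all $\psi$ with its first right-hand term at most $2b$, then
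$$
|S(\widehat\psi)-S(\psi_0)|^2\le\|\widehat\psi-\psi_0\|_T^2\le8b+64H/T. \tag{4}
$$
This step does not use $H_0$.

**Step 2: the statistic at a fixed function.** Under $H_0$, the function $\varphi(x)=\int g(x,x')P(x,dx')$ is nonrandom and bounded by one. Split $g_t=\{g_t-\varphi(X_t)\}+\varphi(X_t)$.

The terms $\{f_t-\psi_0(X_t)\}\{g_t-\varphi(X_t)\}$ are martingale differences in the filtration of $X$. The terms $\{f_t-\psi_0(X_t)\}\varphi(X_t)$ become martingale differences after centering given $\mathcal F_{t-1}$. Both have conditional range at most 4. By the Azuma–Hoeffding inequality, with probability at least $1-4e^{-H}$,
$$
\Big|S(\psi_0)-\int\varphi(y)\,\frac1T\sum_t\{f_t-\psi_0(y)\}\phi(y-Z_t)\,dy\Big|\le\sqrt{32H/T}. \tag{5}
$$

**Step 3: large drifts.** Let $\omega_Z=T^{-1}\sum_t\mathbb 1\{\|Z_t\|>R\}$. If $\|Z_t\|>R$, then $\|X_t\|>R$ with conditional probability at least $1/2$. It follows that $\mathbb E\exp(T\omega_Z/4-T\widehat\omega)\le1$. So, with probability at least $1-e^{-H}$,
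$$
\omega_Z\le4(\widehat\omega+H/T). \tag{6}
$$
In the bounded version, $\omega_Z=0$ and (6) is trivial.

**Step 4: conclusion.** With probability at least $1-6J|\Psi|^2e^{-H}=1-\alpha$, the bounds (3), (5) and (6) hold for all $j$, $\psi_0$ and $\psi$ at once. On this event, $\psi_0$ may be chosen to depend on the whole path. Choose it by applying Lemma 1 to the empirical law of $(f_t,Z_t)$. With $v=\delta+\widehat\omega+H/T$,
$$
b:=\int\Big|\frac1T\sum_t\{f_t-\psi_0(y)\}\phi(y-Z_t)\Big|\,dy\le6\delta+2\omega_Z\le8v .
$$
The first right-hand term of (3) is at most $2b$, and the integral in (5) is at most $b$ in absolute value. Thus
$$
|S(\widehat\psi)|\le8v+\sqrt{32v}+\sqrt{128v},
$$
which is at most $20\sqrt v$ if $v\le0.01$. If $v>0.01$, the test cannot reject, because $\widehat S\le2$. ∎

### A.3 Proof of Theorem 2

For a given feature pair, choose a nonrandom $\psi_0$ by applying Lemma 1 to the law of $(f_1,Z_1)$. By (1) and the observation in Step 3 above,
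$$
b_0:=\mathbb E|\psi^*(X_t)-\psi_0(X_t)|\le6\delta+4\omega .
$$

(i) Take the pair with the largest $|\Delta_j|$, and put $L=Q+1+\lceil2c_2^{-1}\log T\rceil$. Within each residue class of $t$ modulo $L$, the windows $(X_{t-Q},\ldots,X_{t+1})$ can be coupled with independent copies (Berbee, 1979). The total failure probability is at most $T\beta(L-Q-1)\le c_1/T$.

Apply the argument for (3) to each class, with $H+2\log T$ in place of $H$, and sum over the classes. The conditional means are now ordinary means, each at most $2b_0$. As in (4), with probability $1-O(1/T)$,
$$
|S(\widehat\psi)-S(\psi_0)|^2\le8b_0+64L(H+2\log T)/T .
$$
The variable $S(\psi_0)$ has mean within $b_0$ of $\Delta$ and variance $O(L/T)$. Also $\widehat\omega=O_p(\omega)$. Hence both $S(\widehat\psi)-\Delta$ and $\widehat c_\alpha$ are $o_p(|\Delta|)$.

(ii) Fix a pair with $\Delta\ne0$. Here $b_0\to0$ and $\widehat c_\alpha=o_p(1)$. The ergodic theorem gives $S(\psi_0)=S(\psi^*)+o_p(1)=\Delta+o_p(1)$.

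Let $p_t$ be the conditional density of $X_t$ given its entire past. Apply (3) in the filtration of $X$. It holds for all $\psi$ with probability at least $1-|\Psi|e^{-H}\to1$. Its first right-hand term is at most $2b$, where
$$
b=\int\Big|\frac1T\sum_t\{f_t-\psi^*(y)\}p_t(y)\Big|\,dy+\frac1T\sum_t\int|\psi^*-\psi_0|\,p_t .
$$
The second term has mean $b_0$. In the first, for almost every $y$, the summands are stationary, ergodic and centered. Their absolute mean is at most twice the marginal density at $y$. The mean ergodic theorem and dominated convergence give $\mathbb Eb\to0$. By (4), $S(\widehat\psi)=\Delta+o_p(1)$. ∎

### A.4 Proof of Theorem 3

**Part (i).** We have $\mathsf C\le\log T$, $\log R\le\mathsf C+\log d\le\log T$, and $2\theta+2\sqrt\theta<\eta/2$. By (2), $H\le T^{1-\eta/2}$ for large $T$. Theorem 1 gives the level. Theorem 2(i) applies to every sequence of the stated alternatives, which gives the uniform power.

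**A reduction for parts (ii) and (iii).** Let $p\le d-1$. A *relay* is a pair of laws $P^+,P^-$ for $(Y,D)\in\mathbb R^p\times\{-1,1\}$ with two properties. Under each law, $Y$ is a standard normal vector plus an independent vector of norm at most $\sqrt{R^2-1}$. Under each law, $|\mathbb E(D\mid Y)|\le1/2$.

A relay drives a series as follows. Draw $(Y_t,D_t)$ from $P^{\mathrm{sgn}(V_{t-1})}$, and let $V_{t+1}$ be $D_t$ plus standard normal noise. Put $X_t=(V_t,Y_t)$, and append independent standard normal coordinates to reach dimension $d$. This series satisfies Assumption 1 with $\|Z_t\|\le R$. It is Markov if $\mathbb E(D\mid Y)$ is the same function under $P^+$ and $P^-$, in which case we call the relay Markov.

With probability $1/2$, the variable $D_t$ can be taken to be a fresh fair sign. Two consecutive such events erase the past. Thus the series has a unique stationary law, to which it converges geometrically and uniformly over relays, and $\beta(t)\le(3/4)^{\lfloor t/2\rfloor}$.

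Call a relay $Q^\pm$ a *target* if the two laws have the same $Y$-marginal and
$$
\mathbb E_{Q^b}(D\mid Y)=b\,a(Y)\quad(b=\pm1),\qquad \mathbb E\,a(Y)\ge1/4 .
$$
In its stationary series, $V_{t-1}$ is symmetric and independent of $X_t$. Therefore $\Delta=\mathbb P(|N(0,1)|<1)\,\mathbb E\,a(Y)>1/6$.

A path started at time $-T$ can be generated from $2T+1$ draws of each type, by a procedure that does not depend on the relay. Its observed part is within $o(1)$ of stationarity in total variation. It is therefore enough to find a random Markov relay and a fixed target for which the laws of these $n=4T+2$ draws are within $o(1)$ in total variation. The random relay is chosen once and used for all the draws.

**Part (ii).** Put
$$
p=\min(d-1,T^2),\quad r^2=\min(R^2-1,4\log T),\quad \kappa=\eta/12,
$$
$$
\tau=(1-\kappa)r,\qquad M=\lceil e^{(1-3\kappa)r^2/2}\rceil .
$$
Then $r\to\infty$, $p/\log T\to\infty$ and $M\le T^2$. Since $\mathsf C\le R^2/2$,
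$$
pM\ge T^{1+\eta/2}/4. \tag{7}
$$
Choose $\epsilon=\epsilon_T\to0$ with $p\epsilon^2/\log T\to\infty$ and $p\epsilon^2\le\log^2T$. Call a quantity *negligible* if it is $O(T^{-q})$ for every fixed $q$. Let $\gamma=N(0,I_p)$, and let $\Gamma$ be the function in Lemma 2 below. Note that $\Gamma(\epsilon)\le T^{o(1)}/p$.

Step 1 constructs the relay. Step 2 reduces the problem to the information that earlier draws carry about the next one. Step 3 splits this information over the codewords, and Step 4 treats a single codeword.

*Step 1: the random relay.* Let $U=(u_1,\ldots,u_M)$ consist of independent uniform unit vectors in $\mathbb R^p$. Define
$$
\ell(x)=e^{-r^2/2}\cosh(rx),\qquad h(x)=\mathbb 1\{\tau\le|x|\le2r\},
$$
$$
L^+(y)=\frac1M\sum_j\ell(u_j^\top y),\qquad L^-(y)=\mathbb E L^+(y),\qquad \Pi(y)=\prod_j\{1-h(u_j^\top y)\}.
$$
A draw of type $+$ has $Y=\pm ru_A+\xi$, with a fair sign and a uniform label $A\in\{1,\ldots,M\}$. A draw of type $-$ uses a fresh uniform direction instead, and has label $A=0$. Thus $Y$ has density $L^b$ with respect to $\gamma$.

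Let $\mathcal S=\{y:|\,\|y\|/\sqrt p-1|\le\epsilon\}$. Since $r=o(\epsilon\sqrt p)$, the complement of $\mathcal S$ has negligible mass under both $\gamma$ and $L^-\gamma$. By Lemma 3, $L^-=e^{o(r^2)}$ uniformly on $\mathcal S$.

Put $q_b(y)=\mathbb E\{L^b(y)\Pi(y)\}/L^-(y)$. Uniformly on $\mathcal S$, Lemma 3 gives
$$
1-q_-(y)\le2M\exp\Big\{-\frac{\tau^2}{2(1+\epsilon)^2}\Big\}\to0 .
$$
If $h(x)=0$, then $r|x|\le a|x|+(r-a)a$ for $a=\tau$ or for $a=2r$. Hence, again uniformly on $\mathcal S$,
$$
q_+(y)\le\frac{\mathbb E[\{\ell(1-h)\}(u_1^\top y)]}{L^-(y)}\le\sum_{a\in\{\tau,2r\}}2e^{-(r-a)^2/2+o(r^2)}\to0 .
$$
For both types, let $D$ have conditional mean
$$
\varphi_U(y)=\frac{q_+(y)+q_-(y)-2\Pi(y)}{4\{q_-(y)-q_+(y)\}}\quad\text{for }y\in\mathcal S,
$$
and conditional mean zero for $y\notin\mathcal S$. For large $T$, we have $|\varphi_U|\le1/2$, so this is a Markov relay. Its densities and their means over $U$ are
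$$
P_U^b(y,D)=\tfrac12L^b(y)\{1+D\varphi_U(y)\},\qquad
\bar P^b(y,D)=\tfrac12L^-(y)\{1+Db\,\mathbb 1_{\mathcal S}(y)/4\}.
$$
The law $\bar P^b$ is at negligible distance from the target $Q^b=\frac12L^-(y)(1+Db/4)$.

*Step 2: the chain rule.* Let $W_1,\ldots,W_n$ be the draws, with their types in a fixed order. The Kullback–Leibler divergence of their joint law from the product of the marginals $\bar P^b$ is $\sum_iI(W_i;W_1,\ldots,W_{i-1})$. By (7) and Pinsker's inequality, it suffices to bound each mutual information by $T^{o(1)}/(pM)$. All bounds below are uniform in $i$.

Fix $i$. Let $\mathcal G_0$ be generated by the labels $A_k$ for $k<i$. Let $\mathcal G_1$ add the corresponding $Y_k$. Let $\mathcal G_2$ further add all the indicators $h(u_j^\top Y_k)$. The earlier draws can be generated from $\mathcal G_2$ and independent randomness. By data processing, and because the Kullback–Leibler divergence is at most the $\chi^2$ divergence,
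$$
I(W_i;W_1,\ldots,W_{i-1})\le\sum_{D=\pm1}\int\frac{\mathrm{Var}\,\mathbb E\{P_U^b(y,D)\mid\mathcal G_2\}}{\bar P^b(y,D)}\,\gamma(dy).
$$
The integral over $\mathcal S^c$ is negligible by Cauchy–Schwarz, since $L^-\ge T^{-2}$ and $\int\ell(u^\top y)^4\gamma(dy)\le e^{6r^2}$.

On $\mathcal S$, we have $L^-=T^{o(1)}$ and $\bar P^b\ge3L^-/8$. Moreover, $P_U^b$ is a linear combination of $L^b$ and $L^b\Pi$ with bounded nonrandom coefficients. It thus remains to prove that
$$
\int\mathrm{Var}\,\mathbb E\{F(y)\mid\mathcal G_2\}\,\gamma(dy)\le\frac{T^{o(1)}}{pM}\qquad\text{for }F\in\{L^+,\ \Pi,\ L^+\Pi\}. \tag{8}
$$

*Step 3: splitting over codewords.* For $m=0,1,2$, the likelihood of $\mathcal G_m$ factorizes over the codewords. The posterior of $U$ is therefore a product $\bigotimes_j\nu_{jm}$.

For $m=1,2$, the random measures $\nu_{1m},\ldots,\nu_{Mm}$ are independent given $\mathcal G_{m-1}$, with conditional means $\nu_{j,m-1}$. Indeed, $\nu_{j1}$ depends only on the draws labeled $j$, while $\nu_{j2}$ is a function of $u_j$ and $\mathcal G_1$.

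In Step 4, we show that two conditionally independent draws $u,u'$ from $\nu_{j2}$ satisfy
$$
\mathbb P(|u^\top u'|>\epsilon)\ \text{ is negligible.} \tag{9}
$$
We deduce (8) from this. For a function $k$ on $\mathbb R$, write
$$
\nabla_{jm}k=\int k(u^\top y)\,(\nu_{jm}-\nu_{j,m-1})(du),\qquad \Lambda_m=\mathbb E\{L^+(y)\mid\mathcal G_m\}.
$$
Integrate $F(y)$ over all codewords but $u_j$, under their $\mathcal G_m$-posteriors. The result is a linear combination of $1$, $\ell$, $\ell h$ and $h$, evaluated at $u_j^\top y$. The last three coefficients are bounded in absolute value by $1/M$, $1/M$ and $1+\Lambda_m$.

The variable $\mathbb E\{F(y)\mid\mathcal G_0\}$ is constant. The Efron–Stein inequality, applied given $\mathcal G_0$ and then given $\mathcal G_1$, yields
$$
\mathrm{Var}\,\mathbb E\{F(y)\mid\mathcal G_2\}\le\frac3{M^2}\sum_{m=1}^2\sum_{j=1}^M\mathbb E\Big[(\nabla_{jm}\ell)^2+\{\nabla_{jm}(\ell h)\}^2+(1+\Lambda_m)^2\{\nabla_{jm}(Mh)\}^2\Big]. \tag{10}
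$$

Let $k\in\{\ell,\ell h,Mh\}$. Its standard normal mean $\bar k$ is at most one for large $T$. Orthogonality of martingale increments gives
$$
\int\mathbb E(\nabla_{jm}k)^2\,d\gamma\le\mathbb E\int\Big\{\int k(u^\top y)\,\nu_{j2}(du)-\bar k\Big\}^2\gamma(dy)=\mathbb E\,\mathrm{Cov}_\gamma\{k(u^\top y),k(u'^\top y)\}.
$$
Write $\rho=u^\top u'$. For $k=\ell$, the covariance is $\cosh(r^2\rho)-1$. For the other two functions, Lemma 2 applies. In each case, the covariance is at most $\Gamma(\epsilon)$ when $|\rho|\le\epsilon$, and it is always bounded by a fixed power of $T$. By (9), the last display is at most $T^{o(1)}/p$.

It remains to remove the weight $(1+\Lambda_m)^2$. For a fixed integer $q$, take $q$ conditionally independent draws from $\nu_{12}$, with inner products $\rho_{aa'}$. Jensen's inequality, the exchangeability of the codewords and (9) give
$$
\mathbb E\int\Lambda_m^q\,d\gamma\le\mathbb E\exp\Big(r^2\sum_{a<a'}|\rho_{aa'}|\Big)\le T^{o(1)} .
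$$
Since $|\nabla_{jm}h|\le1$, the event $\Lambda_m>T^c$ contributes a negligible amount to the integral of (10), for every fixed $c>0$. That integral is thus at most $T^{2c+o(1)}/(pM)$ for every $c>0$. This proves (8).

*Step 4: one codeword cannot be located.* We prove (9). Let $\mathcal V$ consist of the codewords other than $u_j$ and the fresh directions in the draws of type $-$. Conditioning on $\mathcal V$ does not change $\nu_{j2}$, so we work given $\mathcal V$.

We may take $u=u_j$, and let $u'$ be a draw from its posterior. The data are the triples $(A_k,Y_k,h(u^\top Y_k))$, which are independent given $u$. Call a unit vector *admissible* if its inner product with each member of $\mathcal V$ is at most $\epsilon$ in absolute value. Each of $u$ and $u'$ is uniform given $\mathcal V$. By Lemma 3, both are admissible outside a negligible event.

Let $a_0$ and $a_1$ be the standard normal means of $h$ and $\ell h$. Normal tail bounds give $a_0\to0$, $a_1\to1$ and, for large $T$,
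$$
T^{-2}\le a_0\le1/M,\qquad 1-a_1\ge T^{-\eta/16}.
$$
We define a reference law $\mathbb P_0$, free of $u$, under which the triples are independent and each label keeps its law.

- If $A_k=j$, then $Y_k\sim\gamma$, and the indicator is an independent Bernoulli$(a_1)$ variable.
- If $A_k\ne j$, then $Y_k$ keeps its law, and the indicator is an independent Bernoulli$(a_0)$ variable.

Let $\mathcal L_u$ be the likelihood ratio of the data with respect to $\mathbb P_0$. Put $\rho_0=\eta/(32c_0)$, with $c_0$ from Lemma 2.

Consider first admissible $u,u'$ with $\epsilon<|\rho|\le\rho_0$, and abbreviate $\Gamma=\Gamma(|\rho|)$. The quantity $\mathbb E_0(\mathcal L_u\mathcal L_{u'})$ is a product over the triples. Given $A_k\ne j$, the factor is
$$
1+\frac{\mathbb E_0[\{h(u^\top Y_k)-a_0\}\{h(u'^\top Y_k)-a_0\}\mid A_k]}{a_0(1-a_0)}\le1+\frac{3a_0\Gamma}{1-a_0},
$$
by Lemma 2 and admissibility. Given $A_k=j$, the factor is
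$$
1+\frac{B_\rho(\ell h)}{a_1}+\frac{B_\rho(\ell-\ell h)}{1-a_1},\qquad B_\rho(k)=\mathrm{Cov}_\gamma\{k(u^\top y),k(u'^\top y)\}.
$$
The Hermite expansion shows that $B_\rho$ is a nonnegative quadratic form on even functions. So $B_\rho(\ell-\ell h)\le2B_\rho(\ell)+2B_\rho(\ell h)\le4\Gamma$.

Now $\mathbb P(A_k=j)\le1/M$ and $\Gamma\le T^{\eta/8+o(1)}\rho^2$. After averaging over $A_k$, each factor is at most $1+T^{\eta/4}\rho^2/M$. By (7), for large $T$,
$$
\mathbb E_0(\mathcal L_u\mathcal L_{u'})\le e^{p\rho^2/4}.
$$
Let $\mathcal E$ be the set of such pairs, and let $du$ denote the uniform law. Put $\bar{\mathcal L}=\int\mathcal L_u\,du$ and $\Xi=\iint_{\mathcal E}\mathcal L_u\mathcal L_{u'}\,du\,du'$. Since $\Xi\le\bar{\mathcal L}^2$, the tail bound in Lemma 3 gives
$$
\mathbb P\{(u,u')\in\mathcal E\}=\mathbb E_0(\Xi/\bar{\mathcal L})\le(\mathbb E_0\Xi)^{1/2}\le2e^{-p\epsilon^2/8},
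$$
which is negligible.

Consider next $|\rho|>\rho_0$. Put $\lambda=\eta/24$. For admissible $u$, we bound the mean of $\mathcal L_u^\lambda$ under the true law given $u$, again one triple at a time. Given $A_k=j$, the factor is at most
$$
(1-a_1)^{-\lambda}e^{\lambda(1+\lambda)r^2/2}\le T^{5\lambda}.
$$
Given $A_k\ne j$, Lemma 2 bounds it by $(1-a_0)^{-\lambda}+\{1+\Gamma(\epsilon)\}a_0^{1-\lambda}$. Each averaged factor is thus at most $1+T^{6\lambda}/M$, and (7) gives $\mathbb E(\mathcal L_u^\lambda\mid u)\le e^{o(p)}$.

Split according to whether $\mathcal L_u>e^{p\rho_0^2/4}$. On that event, use Markov's inequality. On its complement, change measure to $\mathbb P_0$, under which $u$ is independent of the data and hence of $u'$. We obtain
$$
\mathbb P(u\text{ admissible},\ |\rho|>\rho_0)\le e^{o(p)-\lambda p\rho_0^2/4}+2e^{-p\rho_0^2/4}.
$$
This is negligible, because $p/\log T\to\infty$. We have proved (9), and with it part (ii).

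**Part (iii).** Put $p=d-1$, $r^2=R^2-1$ and $\mathsf C'=\mathsf C(p,r)$. The capacity is increasing and homogeneous of degree one in $(d,R^2)$. Both arguments tend to infinity, so $\mathsf C'\sim\mathsf C$. Let $M=\lceil T^{2+\eta/2}\rceil$.

We first obtain a code by Shannon's argument. Draw $2M$ codewords independently from $N(0,r^2I_p/p)$, conditioned on the ball of radius $r$. The ball has probability at least $1/2$. Define $\iota$ as in Section A.1, with $(p,r)$ in place of $(d,R)$. Decode $y$ to a codeword with $\iota(z,y)>(1-\eta/8)\mathsf C'$, or arbitrarily if there is none.

Without the conditioning, $\iota$ has mean $\mathsf C'$ and variance $pr^2/(p+r^2)\le2\mathsf C'$ at the transmitted codeword, and $\mathbb Ee^\iota=1$ at any other. The average error probability is therefore
$$
O(1/\mathsf C')+O\big(Me^{-(1-\eta/8)\mathsf C'}\big)=o(1).
$$
Fix a code $\{z_{j,s}:j\le M,\ s=\pm1\}$ with average error $o(1)$, and write its decoder as $(\hat j(y),\hat s(y))$. Call $j$ *heavy* if $\mathbb P\{\hat j(Y)=j\}>20/M$ when a uniform codeword is sent. At most $M/20$ indices are heavy.

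Let $e_1,\ldots,e_M$ be independent fair signs. A draw of type $b$ has $Y=z_{A,be_A}+\xi$, with $A$ uniform, and
$$
\mathbb E(D\mid Y)=\tfrac12\,\hat s(Y)\,e_{\hat j(Y)}\,\mathbb 1\{\hat j(Y)\text{ is not heavy}\}.
$$
For fixed signs, this is a Markov relay. If the signs are instead redrawn for every draw, the result is a target, with $\mathbb E\,a(Y)\ge19/40-o(1)$.

The two experiments can be coupled until two different draws consult the same sign. In the second experiment, each draw consults at most two signs, and it consults any given sign with probability at most $21/M$. The coupling therefore fails with probability $O(n^2/M)=o(1)$. ∎

### A.5 Proof of Theorem 4

It suffices to take $d=1$, since independent noise coordinates can be appended. Write $s_t=\mathrm{sgn}(X_t)$. Let $X_t=RD_t+\xi_t$, where $D_t\in\{-1,1\}$ has conditional mean
$$
(s_{t-K}\,e_{t-1}+s_{t-1}\,e_{t-2})/4
$$
given everything earlier. Under $\mathbb Q$, each $e_t$ is a fresh, unobserved fair sign. Under $\mathbb P_e$, we set $e_t=e(X_t)$ for a fixed function $e:\mathbb R\to\{-1,1\}$. Since $K\ge2$, the law $\mathbb P_e$ is Markov of order $K$.

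With probability $2^{-K}$, a given run of $K$ consecutive $D_t$ can be taken to consist of fresh fair signs. All these processes thus have stationary versions, with geometric convergence and mixing bounds that depend only on $K$.

Let $e$ take independent fair signs on the intervals of a grid of mesh $1/N$. Start both processes at time $-n$ from $K$ independent normal values. They can be coupled until two observations fall in the same interval. Over a fixed time span, this event has probability tending to zero as $N\to\infty$. Letting $N\to\infty$ and then $n\to\infty$ shows that each finite-dimensional marginal of $\mathbb Q$ is a total variation limit of mixtures of stationary laws $\mathbb P_e$. This proves the bound on the power.

It remains to show that $\mathbb Q$ is not of order $K$. Under $\mathbb Q$, Bayes' formula gives
$$
\mathbb E(e_{t-1}\mid X_{\le t})=\frac{s_{t-K}\tanh(RX_t)}{4+s_{t-1}\tanh(RX_t)\,\mathbb E(e_{t-2}\mid X_{<t})}.
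$$
Therefore $\mathbb E(X_{t+1}\mid X_{\le t})=Rs_t\,\mathbb E(e_{t-1}\mid X_{\le t})/4$ has sign $s_{t-K}$ almost surely. If $\mathbb Q$ had order $K$, then $s_{t-K}$ would be a function of $X_{t-K+1},\ldots,X_t$. This is impossible, because all finite-dimensional densities are positive. ∎

### A.6 Auxiliary lemmas

**Lemma 2.** *There is an absolute constant $c_0\ge1$ with the following property. Let $r\ge1$, $0\le t\le1/2$ and $\Gamma(t)=c_0r^4t^2e^{c_0r^2t}$. Let $(N_1,N_2)$ be bivariate normal with unit variances, correlation $|\rho|\le t$, and means $|m_1|,|m_2|\le rt$. If $k\ge0$ is even, vanishes outside $[-2r,2r]$, and has standard normal mean $\bar k$, then*
$$
|\mathbb Ek(N_1)-\bar k|\le\bar k\,\Gamma(t),\qquad |\mathbb Ek(N_1)k(N_2)-\bar k^2|\le\bar k^2\,\Gamma(t).
$$

*Proof.* On $[-2r,2r]^2$, the logarithm of the density ratio to the standard bivariate normal law is
$$
w=\rho x_1x_2+m_1x_1+m_2x_2+O(r^2t^2).
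$$
Since $k$ is even, we may average $e^w$ over the four sign changes of $(x_1,x_2)$. The three leading terms of $w$ average to zero. Also $|w|=O(r^2t)$ and $|e^w-1-w|\le w^2e^{|w|}$. This gives the second bound. The first follows in the same way with one variable. ∎

**Lemma 3.** *Let $u$ be uniform on the unit sphere of $\mathbb R^p$, and let $v$ be a fixed unit vector. For $a,x\ge0$,*
$$
e^{a^2/2-a^4/(4p)}\le\mathbb E\cosh(a\sqrt p\,u^\top v)\le e^{a^2/2},\qquad \mathbb P(|u^\top v|>x)\le2e^{-px^2/2}.
$$

*Proof.* The moment of order $2k$ of $\sqrt p\,u^\top v$ is $(2k-1)!!\prod_{i=0}^{k-1}(1+2i/p)^{-1}$. The expectation therefore equals $e^{a^2/2}\,\mathbb E\prod_{i=0}^{N-1}(1+2i/p)^{-1}$, where $N$ is Poisson with mean $a^2/2$. The product lies between $e^{-N(N-1)/p}$ and 1. Jensen's inequality gives the lower bound, and Chernoff's inequality gives the tail bound. ∎

## References

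Aït-Sahalia, Y., Fan, J. and Jiang, J. (2010). Nonparametric tests of the Markov hypothesis in continuous-time models. *Annals of Statistics* 38, 3129–3163.

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory* 64.

Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, Amsterdam.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society, Series B* 80.

Chen, B. and Hong, Y. (2012). Testing for the Markov property in time series. *Econometric Theory* 28, 130–178.

Christ, M. and Gunn, S. (2024). Pseudorandom error-correcting codes. *CRYPTO 2024*.

Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics* 29.

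Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Transactions on Information Theory* 39.

Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Annals of Statistics* 49.

Sart, M. (2014). Estimation of the transition density of a Markov chain. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 50. arXiv:1210.5165.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.

Shi, C., Wan, R., Song, R., Lu, W. and Leng, L. (2020). Does the Markov decision process fit the data: testing for the Markov property in sequential decision making. *ICML 2020*. arXiv:2002.01751.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory* 21.

Xie, P., Zhang, Y., Yang, Y. and Shao, X. (2026). Self-normalized conditional independence testing for time series with conditional generators. arXiv:2612.49051.

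Zhou, Y., Shi, C., Li, L. and Yao, Q. (2023). Testing for the Markov property in time series via deep conditional generative learning. arXiv:2305.19244.
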